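# Epsilon-Nets Characterize Realizable Classification from Multiple Unlabeled Datasets with Rare Positives

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary classifier can be trained from $m$ *unlabeled* (U) sets whose class priors are known and not all equal, for example by *surrogate set classification* (SSC; Lu et al., 2021). We determine how much data this takes when positives are rare in every set. The priors have fixed ratios and a small mean $\theta$, the test prior and the target error are fixed, and the two classes are separated by a member of a class $\mathcal H$ of finite VC dimension.

We prove that the number of hidden positives needed, in the worst case over mean priors of at least $\theta$, is of order $\sup_{u\ge\theta}u\,\tau(u)$. Here $\tau(u)$ is the worst-case size of an *optimal $u$-net* for $\mathcal H$. The constants depend on the VC dimension and on the fixed parameters. The number of positives is therefore $\Theta(1)$ for halfspaces in $\mathbb R^3$, $\Theta(\log\log(1/\theta))$ for axis-parallel rectangles, and $\Theta(\log(1/\theta))$ for halfspaces in $\mathbb R^4$. SSC with any fixed model of finite VC dimension needs $\Omega(\log(1/\theta))$ in all three cases.

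## 1. Introduction

Individual labels are often unavailable when the frequency of a class in a population is public. In *U$^m$ classification*, the learner receives $m$ U sets together with the class prior of each. Lu et al. (2021) proposed to predict the set from which a point came, through a fixed transition layer placed on top of the binary classifier. They proved that this method, U$^m$-SSC, is classifier-consistent, and they bounded its estimation error.

One of their motivating examples is patient data from regions with different morbidity rates. Such rates are typically small in every region, although one may be several times another. The transition layer accommodates this, since it allows a test prior unrelated to the training priors. The guarantee, however, deteriorates. Their Theorem 6 has a factor $1/\alpha^2$, and $\alpha$ is of the order of the mean training prior $\theta$.

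With labels, rarity has a simple cost. A fixed error is reached once the sample contains a fixed number of positives, however small $\theta$ is. We ask whether this remains true when the positives are hidden in U sets, and if not, how many are needed.

In the realizable case, the answer is given by a quantity from discrete geometry. A $u$-net is a set of points that meets every hypothesis of probability at least $u$. The learner sees only random samples, and random samples can be inefficient nets. Nevertheless, its sample complexity is governed by the size of the *best possible* net.

Our contributions are as follows. All concern realizable problems with fixed VC dimension, ratios between priors, test prior and target error.

- **A lower bound for every learner.** Any learner that beats the constant classifiers by a fixed margin can be turned into a construction of small nets (Theorem 3).
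- **A matching upper bound.** Small nets can be turned into a learner (Theorem 7). The two bounds characterize the sample complexity of every VC class, in the worst case over mean priors of at least $\theta$ (Theorem 8).
- **The room for improving SSC.** SSC succeeds with $O(\log(1/\theta))$ positives. For the classes in Table 1, no method with a fixed model of finite VC dimension does better (Theorem 2). SSC is thus optimal for halfspaces in $\mathbb R^4$, and loses a factor $\log(1/\theta)$ in $\mathbb R^3$.

**Table 1.** Expected number of positives needed for a fixed error as $\theta\to0$.

| Hypothesis class | With labels | U sets, best learner | U sets, SSC with the best fixed model |
|---|---|---|---|
| Intervals; halfspaces in $\mathbb R^2,\mathbb R^3$ | $O(1)$ | $\Theta(1)$ | $\Theta(\log\frac1\theta)$ |
| Axis-parallel boxes in $\mathbb R^2,\mathbb R^3$ | $O(1)$ | $\Theta(\log\log\frac1\theta)$ | $\Theta(\log\frac1\theta)$ |
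| Halfspaces or boxes in fixed dimension $\ge4$ | $O(1)$ | $\Theta(\log\frac1\theta)$ | $\Theta(\log\frac1\theta)$ |

## 2. Problem Setup and Related Work

### 2.1 Learning from U Sets with Rare Positives

We identify a classifier with the set that it labels positive. Let $\mathcal H$ be a family of subsets of $\mathcal X$ with VC dimension $d$, where $1\le d<\infty$. We make the usual measurability assumptions. The class-conditional distributions $P_+,P_-$ are *realizable* if some $h^\star\in\mathcal H$ has $P_+(h^\star)=1$ and $P_-(h^\star)=0$. For a test prior $\pi_{\mathcal D}\in(0,1)$, the risk is
$$R(h)=\pi_{\mathcal D}\,(1-P_+(h))+(1-\pi_{\mathcal D})\,P_-(h).$$

We use the sampling model of Lu et al. (2021, Section 3.1). The data are $n$ independent pairs $(x,\bar y)$. The *surrogate label* $\bar y$ equals $j\in[m]$ with probability $\rho_j>0$, and then $x\sim\pi_jP_++(1-\pi_j)P_-$. We write
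$$\pi_j=\theta a_j,\qquad \sum_j\rho_ja_j=1,\qquad \bar a=\max_ja_j,\qquad v=\sum_j\rho_j(a_j-1)^2 .$$
The *profile* $(\rho_j,a_j)_{j\le m}$ is fixed and has $v>0$. The mean prior $\theta$ ranges over $(0,\theta_0]$, where $\theta_0=1/(2\bar a)\le1/2$. The expected number of hidden positives is $n\theta$.

Equivalently, a point is positive with probability $\theta$. Given its class, $\bar y$ is independent of $x$ and has law
$$Q_+(j)=\rho_ja_j\qquad\text{or}\qquad Q_-(j)=\rho_j\frac{1-\theta a_j}{1-\theta}.$$

A learner knows everything except $P_+$ and $P_-$. It may be randomized, and it may output any set $\hat h$. Fix a target error $0<\varepsilon<\min\{\pi_{\mathcal D},1-\pi_{\mathcal D}\}$, that is, any error below that of the constant classifiers. Let $n^\star(\theta)$ be the least $n\ge1$ for which some learner has $\mathbb E R(\hat h)\le\varepsilon$ on all realizable pairs. Any such learner has an *advantage*
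$$\mathbb E\big[P_+(\hat h)-P_-(\hat h)\big]\ \ge\ \gamma:=1-\frac{\varepsilon}{\min\{\pi_{\mathcal D},1-\pi_{\mathcal D}\}}>0. \tag{1}$$

Throughout, $C$ denotes a constant that depends only on $d,\bar a,v,\pi_{\mathcal D},\varepsilon$, and $C_\beta$ may also depend on $\beta$. Neither depends on $m$ or $\theta$.

### 2.2 Epsilon-Nets

Let $\mu$ be a finitely supported probability measure on $\mathcal X$. A *$u$-net* for $\mu$ is a subset of its support that meets every $h\in\mathcal H$ with $\mu(h)\ge u$. Let $\tau(u)$ be the least integer such that every such $\mu$ has a $u$-net of at most that size. The $\varepsilon$-net theorem gives $\tau(u)=O(\frac du\ln\frac eu)$ (Haussler & Welzl, 1987; Komlós et al., 1992).

We will compare the two quantities
$$k^\star(\theta)=\sup_{\theta\le\theta'\le\theta_0}\theta'\,n^\star(\theta'),\qquad\qquad \kappa(\theta)=\sup_{\theta\le u\le1}u\,\tau(u).$$
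The first is the number of hidden positives that suffices whenever the mean prior is at least $\theta$. The second is purely combinatorial.

### 2.3 Related Work

**Learning from U sets.** Menon et al. (2015) and Lu et al. (2019) treated two sets, and Scott & Zhang (2020) and Lu et al. (2021) treated many. The case of one purely negative set is the novelty detection problem of Blanchard et al. (2010). These works provide consistency results and upper bounds, without matching lower bounds for small priors. For realizable positive-unlabeled learning, the upper bound of Liu et al. (2002) and the lower bounds of Mansouri & Ben-David (2025) leave logarithmic factors open.

**Label noise.** The surrogate label is a noisy class label. The analyses of Angluin & Laird (1988) and Massart & Nédélec (2006) lead to a bound of $O(\log(1/\theta))$ positives, which we record in Theorem 2(a). It is the best general bound that we know to follow from earlier work. Zhivotovskiy & Hanneke (2018) describe the logarithmic factor through local entropy, but for the error under the *training* distribution. Diochnos et al. (2026) study precision and recall for a rare class under label noise. Our criterion differs from both, since it allows a small constant fraction of the negatives to be misclassified.

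**Small nets.** Nets that beat the general bound were constructed by Matoušek et al. (1990) and Aronov et al. (2010). Pach & Tardos (2013) proved the geometric lower bounds that we use. The closest link to learning that we know is due to Kupavskii & Zhivotovskiy (2020), who bound net sizes from above by complexity measures from learning theory. Our result is a two-sided equivalence for each class.

**Techniques.** Our lower bounds use the second moment method for mixtures (see Addario-Berry et al., 2010), reweighting in the spirit of Brönnimann & Goodrich (1995), and the majority-of-three theorem of Aden-Ali et al. (2024). The upper bound uses sample compression (Littlestone & Warmuth, 1986), the idea of containers (Balogh et al., 2015; Saxton & Thomason, 2015), and minimum-energy measures as in Lyons (1992).

## 3. U$^m$ Classification via Epsilon-Nets

We first determine the cost of SSC, and then pass from learners to nets and back. Appendix A contains the proofs.

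### 3.1 The Cost of Surrogate Set Classification

Both of our main lower bounds use the following instances. Given a finitely supported $\mu$ and $h\in\mathcal H$ with $0<\mu(h)<1$, take $P_+=\mu(\cdot\mid h)$ and $P_-=\mu(\cdot\mid h^c)$. Let $\mathbb E_h$ denote expectation under this instance.

Let $\mathbb E_0$ refer to $n$ independent draws from the reference law $\mu\otimes Q_-$. Let $L_h$ be the likelihood ratio of the sample under instance $h$ with respect to that law. For the empty set, put $L_\emptyset=1$ and $\mathbb E_\emptyset=\mathbb E_0$.

**Lemma 1.** *Let $0<\beta\le1$ and $\Lambda=2\bar a/\beta^2$. If each of $h,h'$ is empty or has $\mu$-measure in $[\beta\theta,\theta]$, then*
$$\mathbb E_0[L_hL_{h'}]\le\exp\big(n\Lambda\,\mu(h\cap h')\big).$$

The transition function of Lu et al. (2021) satisfies $\boldsymbol T(1)=Q_+$ and $\boldsymbol T(0)=Q_-$. With the cross-entropy loss and the model $\{\mathbf 1_h:h\in\mathcal H\}$, U$^m$-SSC therefore maximizes the likelihood of the surrogate labels over $\mathcal H$.

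Say that $\mathcal H$ *isolates points* if for every $s$ there are points $z_1,\dots,z_s$ and sets $h_1,\dots,h_s\in\mathcal H$ with $z_l\in h_i$ exactly when $l=i$. All classes in Table 1 have this property.

**Theorem 2 (Fixed models).**

*(a) On every realizable pair, U$^m$-SSC with the above loss and model has expected risk at most $\varepsilon$ once $n\theta\ge C\ln(1/\theta)$.*

*(b) Suppose that $\mathcal H$ isolates points. Consider a learner whose output always lies in a family of VC dimension at most $D$, $D\ge1$, chosen before the data are seen. If its expected risk is at most $\varepsilon$ on all realizable pairs, then*
$$n\theta\ \ge\ \frac1{8\bar a}\,\ln\frac{\gamma^2}{2D\,\theta\ln(3/\theta)} .$$

Part (b) applies to SSC with any loss and any optimizer. It remains logarithmic even if $D$ grows like $\theta^{-0.99}$.

### 3.2 From a Learner to a Net

We now remove all restrictions on the learner.

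**Theorem 3 (Lower bound).** *For every $0<\beta<1/4$ and $\theta\le\theta_0$,*
$$\tau(\beta\theta)-\tau(\theta/4)\ \le\ C_\beta\, n^\star(\theta).$$

The proof draws $O(n^\star)$ random points. It then uses the learner to reweight $\mu$, so that every set of measure close to the current threshold that these points miss gains a constant factor in measure. A bounded number of rounds raises the threshold from $\beta\theta$ to $\theta/4$.

The difficulty is that a net must meet *every* heavy set, while the learner succeeds only on average. We therefore let each point choose its most favorable missed set, and control the resulting selection bias with the majority-of-three theorem.

### 3.3 From a Net to a Learner

First we reduce the surrogate label to a sign. Let $a_-=\sum_jQ_-(j)a_j$. Given $\bar y=j$, draw $\xi\in\{-1,1\}$ with mean $(1-\theta)(a_j-a_-)/\bar a$. We have $\sum_jQ_+(j)a_j=1+v$ and $\theta(1+v)+(1-\theta)a_-=1$. Hence
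$$\mathbb E[\xi\mid\text{negative}]=0,\qquad\mathbb E[\xi\mid\text{positive}]=b:=v/\bar a\in(0,1]. \tag{2}$$

Fix points $x_1,\dots,x_N$. The *traces on $V\subseteq[N]$* are the sets $\{i\in V:x_i\in h\}$ for $h\in\mathcal H\cup\{\emptyset\}$. For a set of indices $g$, let $\mathsf E_g$ denote expectation over independent signs $\xi_i$ with mean $b$ on $g$ and mean $0$ elsewhere.

The first lemma says that when nets are small, all traces missed by a random set nearly fit in one small fractional container.

**Lemma 4.** *Let $u,\eta,p\in(0,1)$ satisfy $pN\ge\frac{16}\eta(\tau(u)+1)\ln\frac{16}\eta$. Let $S$ contain each element of $V\subseteq[N]$ independently with probability $p$. There are functions $c_S:V\to[0,1]$ such that $\mathbb E\sum_ic_S(i)\le2\eta N$ and*
$$\sum_{i\in g}(1-c_S(i))\le4uN$$
*for every $S$ and every trace $g$ on $V$ that is disjoint from $S$.*

We have no purely negative sample to play the role of $S$. We bridge this gap through an energy that does not refer to the noise. For a nonempty family $\mathcal G$ of subsets of a finite set, put
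$$t=\frac{b^2}{9},\qquad\mathcal E(\mathcal G)=\min_\nu\ \mathbb E_{g,g'\sim\nu}\,(1+t)^{|g\cap g'|}.$$
Here $\nu$ ranges over distributions on $\mathcal G$, and $g,g'$ are independent. Small containers force large energies, and a large energy yields a test.

**Lemma 5.** *For every $\delta\in(0,1)$ there is a function $\varphi(\xi)\in\{0,1\}$ with $\mathsf E_\emptyset\varphi\le1/(\delta\,\mathcal E(\mathcal G))$ and $\mathsf E_g(1-\varphi)\le\delta$ for all $g\in\mathcal G$.*

Using one such test per point, we can classify each point from the signs of the others.

**Lemma 6.** *Let $\delta\in(0,1)$, $k=\theta N\ge1$ and $p=t/(1+t)$. Suppose that*
$$pN\ge\frac{16}{\delta^2}\big(\tau(\delta\theta/8)+1\big)\ln\frac{16}{\delta^2}\qquad\text{and}\qquad16^k\theta\le\delta^3. \tag{3}$$
*Then there are functions $\varphi_i(\xi)\in[0,1]$, $i\in[N]$, where $\varphi_i$ does not depend on $\xi_i$, such that every trace $g$ on $[N]$ with $|g|\le2k$ satisfies*
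$$\frac1k\sum_{i\in g}\mathsf E_g(1-\varphi_i)+\frac1N\sum_{i=1}^N\mathsf E_g\varphi_i\le15\delta. \tag{4}$$

The learner works as follows, with $N=n+1$.

1. Convert the surrogate labels into signs as in (2).
2. Insert the test point among the training points at a uniformly random position $I\in[N]$.
3. Construct the functions of Lemma 6 for these $N$ points, and predict positive with probability $\varphi_I(\xi)$.

If the second condition in (3) fails, then $k$ is already logarithmic in $1/\theta$, and we use SSC instead.

**Theorem 7 (Upper bound).** *For every $\theta\le\theta_0$,*
$$n^\star(\theta)\le C\big(\tau(\varepsilon\theta/288)+1/\theta\big).$$

### 3.4 The Characterization

**Theorem 8.** *For every class $\mathcal H$ of VC dimension $d$ and every $\theta\le\theta_0$,*
$$C^{-1}\kappa(\theta)\ \le\ k^\star(\theta)\ \le\ C\,\kappa(\theta).$$
*Suppose in addition that $c_1\ell(u)\le u\tau(u)\le c_2\ell(u)$ on $(0,1]$, for a positive nonincreasing function $\ell$ and constants $c_1,c_2>0$. Then $\theta\,n^\star(\theta)=\Theta(\ell(\theta))$, with constants that also depend on $c_1$ and $c_2$.*

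Since $\kappa$ does not involve $\varepsilon$, every fixed nontrivial target error costs the same order of data. Beating the constant classifier by one percent is as hard, up to constants, as reaching an error of one percent.

## 4. Examples

### 4.1 Halfspaces and Boxes

We use the following published results on nets for finite point sets.

- Halfspaces in $\mathbb R^3$ admit $u$-nets of size $O(1/u)$ (Matoušek et al., 1990; Matoušek, 1992).
- Axis-parallel boxes in $\mathbb R^2$ and $\mathbb R^3$ admit $u$-nets of size $O(\frac1u\log\log\frac1u)$ (Aronov et al., 2010).
- There are point sets that require size $\Omega(\frac1u\log\log\frac1u)$ for axis-parallel rectangles in $\mathbb R^2$, and size $\Omega(\frac1u\log\frac1u)$ for halfspaces or axis-parallel boxes in $\mathbb R^4$ (Pach & Tardos, 2013, Theorems 2–4).

**Corollary 9.** *In the setting of Section 2.1, the entries of Table 1 hold as $\theta\to0$.*

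### 4.2 On the Realizability Assumption

Without realizability, rarity has a polynomial cost already on two points $z,z'$. Let $\mu$ be uniform on them, let $\pi_{\mathcal D}=1/2$, and let $\sigma$ be one of the two signed measures with $\sigma(z)=-\sigma(z')=\pm1/4$. Put
$$P_+=\mu+(1-\theta)\sigma,\qquad P_-=\mu-\theta\sigma.$$
The Bayes risk is $3/8$, and the risks of any fixed classifier under the two signs sum to $1$.

The $j$-th set has law $\mu+(\pi_j-\theta)\sigma$. For either sign, one observation thus has $\chi^2$-divergence $\theta^2v/4$ from $\mu\otimes\rho$. If $n\theta=o(1/\theta)$, the two sample laws merge in total variation, and every learner has risk at least $1/2-o(1)$ for one of the signs.

## 5. Conclusions

For realizable U$^m$ classification with rare positives, the required number of positives is determined by the optimal size of $\varepsilon$-nets. Apart from constants, SSC cannot be improved for halfspaces or boxes in dimension four or more. It can be improved by a factor $\log(1/\theta)$ for halfspaces in dimensions two and three, and by $\log(1/\theta)/\log\log(1/\theta)$ for boxes in those dimensions.

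Our bounds are tight in $\theta$ only. We have not determined the dependence on $d$, $\varepsilon$ or the profile, and the general learner of Section 3.3 is not computationally efficient.

# Supplementary Material

## A. Proofs

### A.1 Proof of Lemma 1

If either set is empty, both sides equal $1$. Otherwise let $\zeta(j)=Q_+(j)/Q_-(j)$. Since $\theta a_j\le1/2$, we have $\zeta\le2\bar a$. Together with $\mathbb E_0\zeta=1$, this gives $\mathbb E_0\zeta^2\le2\bar a$.

The likelihood ratio of one observation is
$$l_h(x,j)=c_h+\mathbf 1_h(x)\big(s_h\zeta(j)-c_h\big),$$
where $s_h=\theta/\mu(h)\in[1,1/\beta]$ and $c_h=(1-\theta)/(1-\mu(h))\in[0,1]$. Its mean is $1$, and its second term has nonnegative mean. Therefore
$$\mathbb E_0[l_hl_{h'}]-1=\operatorname{Cov}_0(l_h,l_{h'})\le\mu(h\cap h')\,\mathbb E_0\big[(s_h\zeta-c_h)(s_{h'}\zeta-c_{h'})\big].$$
The last expectation equals $s_hs_{h'}\mathbb E_0\zeta^2-s_hc_{h'}-s_{h'}c_h+c_hc_{h'}$. This is at most $\Lambda$, because $c_h\le s_h$. Thus $0\le\mathbb E_0[l_hl_{h'}]\le1+\Lambda\mu(h\cap h')$, and we take the $n$-th power. ∎

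### A.2 Proof of Theorem 2

**(a)** By (2), the total variation distance between $Q_+$ and $Q_-$ is at least $b/2$. Hence
$$\sum_j\sqrt{Q_+(j)Q_-(j)}\le\sqrt{1-b^2/4}\le e^{-b^2/8}.$$

Condition on $x_1,\dots,x_n$, and let $h$ differ from $h^\star$ at $z$ sample points. Apply Markov's inequality to the square root of the likelihood ratio. The probability that $h$ has at least the likelihood of $h^\star$ is then at most $e^{-b^2z/8}$.

Let $Z$ count the sample points in $\hat h\triangle h^\star$. Sauer's lemma gives $\Pr[Z\ge z]\le(n+1)^de^{-b^2z/8}$, so $\mathbb EZ\le C\ln(n+1)$.

Let $\bar P=\theta P_++(1-\theta)P_-$. The relative VC inequality (Boucheron et al., 2005, Theorem 5.1), applied to the sets $h\triangle h^\star$, shows that with probability at least $1-\delta$,
$$\bar P(\hat h\triangle h^\star)\le\frac{2Z+4d\ln(2n+1)+4\ln(4/\delta)}n .$$
Integrating the tail gives $\mathbb E\bar P(\hat h\triangle h^\star)\le C\ln(n+1)/n$. Since $R(\hat h)\le\bar P(\hat h\triangle h^\star)/\theta$, part (a) follows.

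**(b)** Choose an even $s\in[1/\theta,2/\theta]$, take $z_i,h_i$ as in the definition of isolating points, and let $\mu$ be uniform on $z_1,\dots,z_s$. Write $L_i=L_{h_i}$. Lemma 1 with $\beta=1/2$ gives $\mathbb E_0L_i^2\le e^{8\bar an\theta}$.

Averaging (1) over the $s$ instances gives
$$\gamma\le\frac1{s(s-1)}\,\mathbb E_0\sum_{i<l}(L_i-L_l)\big(\mathbf 1_{\hat h}(z_i)-\mathbf 1_{\hat h}(z_l)\big).$$
A uniformly random perfect matching of $[s]$ contains each pair with probability $1/(s-1)$. Let $\mathcal A$ be the output family. For some perfect matching $M$ we therefore have
$$\gamma\le\frac1s\,\mathbb E_0\max_{A\in\mathcal A}\sum_{\{i,l\}\in M}(L_i-L_l)\big(\mathbf 1_A(z_i)-\mathbf 1_A(z_l)\big).$$

Under $\mathbb E_0$ the $L_i$ are exchangeable. We may thus multiply the differences $L_i-L_l$, $\{i,l\}\in M$, by independent random signs without changing their joint law. The family $\mathcal A$ has at most $(s+1)^D$ traces on the points, and $\sum_M(L_i-L_l)^2\le\sum_iL_i^2$. The maximal inequality for finitely many Rademacher sums now yields
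$$\gamma\le\frac1s\sqrt{2D\ln(s+1)\sum_i\mathbb E_0L_i^2}\le\sqrt{2D\theta\ln(3/\theta)\,e^{8\bar an\theta}} .$$
Rearranging proves (b). ∎

### A.3 Proof of Theorem 3

We use Theorem 1.2 of Aden-Ali et al. (2024). Fix a class of VC dimension $d$, a target in it, a distribution, and a deterministic rule that returns a consistent hypothesis. Run the rule on three independent samples of size $r$. For $\delta\le1/2$, with probability at least $1-\delta$, the majority vote has error
$$O\Big(\frac dr\log\log\min\Big\{\frac rd,\frac1\delta\Big\}+\frac1r\log\frac1\delta\Big),$$
with logarithms truncated below by a positive constant.

Apply this to $\mathcal H\cup\{\emptyset\}$, which has VC dimension at most $2d$, with target $\emptyset$. The majority errs wherever two voters err. Hence there is a universal $C_0$ with the following property. If $h(S)\in\mathcal H\cup\{\emptyset\}$ is always disjoint from $S$, and $S,S'\sim\mu^r$ are independent, then
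$$\Pr\Big[\mu\big(h(S)\cap h(S')\big)>\frac{C_0d\,(1+z)}r\Big]\le e^{-z}\qquad(z\ge0). \tag{5}$$

Take a successful learner with $n=n^\star(\theta)$. Put $\Lambda=2\bar a/\beta^2$ and $r=\lceil256\,C_0d\Lambda n/\gamma^2\rceil$. We will prove that
$$\tau(u)\le r+\tau\big((1+\gamma/8)u\big)\qquad\text{for }\beta\theta\le u\le\theta/4. \tag{6}$$
The theorem follows by iterating (6) from $u=\beta\theta$ until $u\ge\theta/4$. The number of steps depends only on $\beta$ and $\gamma$.

**Step 1: scores.** Fix a finitely supported $\mu$. Let $\mathcal F$ contain one representative of each trace on the support of $\mu$ of the sets $h\in\mathcal H$ with $u\le\mu(h)\le4u$. These measures lie in $[\beta\theta,\theta]$. For $h\in\mathcal F\cup\{\emptyset\}$, define
$$\psi_h(x)=\mathbb E_h\big[\mathbf 1_{\hat h}(x)-\mu(\hat h)\big]\in[-1,1].$$
Then $\int\psi_\emptyset\,d\mu=0$. In the instance of $h\in\mathcal F$ we have
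$$P_+(\hat h)-\mu(\hat h)=(1-\mu(h))\big(P_+(\hat h)-P_-(\hat h)\big).$$
Since $\mu(h)\le1/2$, (1) gives
$$\int_h\psi_h\,d\mu\ge\frac\gamma2\,\mu(h). \tag{7}$$

**Step 2: selection bias.** Let $S\sim\mu^r$. For each $x$, let $h_x(S)$ maximize $\psi_h(x)$ over those $h\in\mathcal F\cup\{\emptyset\}$ that are disjoint from $S$. Break ties in a fixed order.

Fix $x$, and let $L=\mathbb E_SL_{h_x(S)}$. By the Cauchy–Schwarz inequality and Lemma 1,
$$\mathbb E_S\psi_{h_x(S)}(x)-\psi_\emptyset(x)=\mathbb E_0\big[(L-1)\big(\mathbf 1_{\hat h}(x)-\mu(\hat h)\big)\big]\le\Big(\mathbb E_{S,S'}\,e^{n\Lambda\mu(h_x(S)\cap h_x(S'))}-1\Big)^{1/2}.$$
Put $\lambda=C_0d\Lambda n/r\le\gamma^2/256$. By (5), the exponential moment is at most $e^\lambda/(1-\lambda)\le1+4\lambda$. The right-hand side is therefore at most $\gamma/8$.

**Step 3: reweighting.** Let $W_S(x)=2+\psi_{h_x(S)}(x)\ge1$. Integrating Step 2 over $x$ shows that some $S$ has $\int W_S\,d\mu\le2+\gamma/8$. Fix this $S$, and let $\mu'$ be the probability measure proportional to $W_S\,\mu$. It has the same support as $\mu$.

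Let $h\in\mathcal H$ be disjoint from $S$, with $\mu(h)\ge u$.

- If $\mu(h)\le4u$, we may assume $h\in\mathcal F$. Then $W_S\ge2+\psi_h$, and (7) gives $\int_hW_S\,d\mu\ge(2+\gamma/2)u$.
- If $\mu(h)>4u$, the same bound follows from $W_S\ge1$.

In both cases,
$$\mu'(h)\ge\frac{2+\gamma/2}{2+\gamma/8}\,u\ge(1+\gamma/8)u.$$
So the union of $S$ and a $(1+\gamma/8)u$-net for $\mu'$ is a $u$-net for $\mu$. This proves (6). ∎

### A.4 Proof of Lemma 4

Put $r=pN$ and $\tau=\tau(u)$. For $T\subseteq V$, let $g$ range over the traces on $V$ that are disjoint from $T$, and let $\nu$ range over distributions on these traces. By the minimax theorem,
$$\operatorname{val}(T):=\min_{c\in[0,1]^V}\max_g\Big[\frac{4u}\eta\sum_{i\in V}c(i)+\sum_{i\in g}(1-c(i))\Big]=\max_\nu\sum_{i\in V}\min\Big\{\frac{4u}\eta,\ \Pr_{g\sim\nu}[i\in g]\Big\}.$$
Let $w_T(i)$ be the $i$-th summand on the right for a fixed optimal $\nu$. It vanishes for $i\in T$. Call $T$ *bad* if $\operatorname{val}(T)>4uN$.

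For each $S$, a $u$-net for the empirical measure of $(x_i)_{i\in S}$ gives a set $T(S)\subseteq S$ of size at most $\tau$. We take $T(\emptyset)=\emptyset$. Every trace $g$ disjoint from $T(S)$ has $|g\cap S|\le u|S|$. Consequently,
$$\sum_{i\in S}w_{T(S)}(i)\le u|S|. \tag{8}$$

Fix a bad $T$. The sum $\sum_{i\in S}w_T(i)$ is independent of the event $T\subseteq S$. Its terms are independent and lie in $[0,4u/\eta]$, and its mean exceeds $4ur$. By the Chernoff bound, it is at most $2ur$ with probability at most $e^{-\eta r/8}$.

We also have $\Pr[|S|>2r]\le e^{-r/3}$ and
$$\sum_{|T|\le\tau}\Pr[T\subseteq S]\le\sum_{i\le\tau}\frac{r^i}{i!}\le\Big(\frac{16}\eta\Big)^{\tau}e^{\eta r/16}.$$
By (8) and a union bound,
$$\Pr[T(S)\text{ is bad}]\le e^{-r/3}+(16/\eta)^\tau e^{-\eta r/16}\le\eta,$$
where the last step uses the assumption on $r$.

If $T(S)$ is bad, set $c_S\equiv1$. Otherwise let $c_S$ attain $\operatorname{val}(T(S))$, so that $\sum_ic_S(i)\le\eta N$. This gives the bound on the expectation. The second claim holds in both cases, because a trace disjoint from $S$ is disjoint from $T(S)$. ∎

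### A.5 Proof of Lemma 5

**An elementary inequality.** Let $y\ne0$ and $c$ be Euclidean vectors. Let $w$ be a real random variable with $\mathbb Ew=0$, $\mathbb Ew^2\le1$ and $|w|\le2$. We claim that
$$\mathbb E\,\frac1{\|y+wc\|^2+8\|c\|^2}\le\frac1{\|y\|^2}. \tag{9}$$

Write $D$ for the denominator on the left, and $D_0=\|y\|^2+8\|c\|^2$. The triangle inequality gives
$$|\sqrt D-\sqrt{D_0}|\le|w|\,\|c\|\le\sqrt{D/2}.$$
Hence $(\sqrt D+\sqrt{D_0})^2\le8D$, and so $(D-D_0)^2\le8w^2\|c\|^2D$. Now use the identity
$$\frac1D=\frac1{D_0}-\frac{D-D_0}{D_0^2}+\frac{(D-D_0)^2}{D\,D_0^2}.$$
Since $\mathbb ED\ge D_0$, we obtain
$$\mathbb E\frac1D\le\frac1{D_0}+\frac{8\|c\|^2}{D_0^2}\le\frac1{D_0-8\|c\|^2},$$
which is (9).

**The statistic.** Number the ground set $1,\dots,M$. Let $\nu$ attain $\mathcal E=\mathcal E(\mathcal G)$. Define
$$q(z)=\mathbb E_{g\sim\nu}\prod_{i\in g}\Big(1+\frac b9z_i\Big),\qquad F(z)=\sum_{U\subseteq[M]}8^{|U|}\big(\partial_Uq(z)\big)^2 ,$$
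where $\partial_U=\prod_{i\in U}\partial/\partial z_i$. The polynomial $q$ is multilinear and positive on $[-1,1]^M$.

**Under $\mathsf E_\emptyset$.** The coefficient of $\prod_{i\in W}z_i$ in $q$ is $(b/9)^{|W|}\Pr_\nu[W\subseteq g]$. These monomials are orthonormal, and $\sum_{U\subseteq W}8^{|U|}=9^{|W|}$. Therefore
$$\mathsf E_\emptyset F(\xi)=\sum_Wt^{|W|}\Pr_{g,g'\sim\nu}[W\subseteq g\cap g']=\mathcal E. \tag{10}$$

**Under $\mathsf E_g$, for $g\in\mathcal G$.** Let $z^g=b\mathbf 1_g$ be the mean of $\xi$. Perturbing the minimizer $\nu$ toward the point mass at $g$ shows that
$$q(z^g)=\mathbb E_{g'\sim\nu}(1+t)^{|g\cap g'|}\ge\mathcal E.$$

Let $z^{(i)}$ agree with $\xi$ in the first $i$ coordinates and with $z^g$ in the rest. Put
$$F_i=\sum_{U\subseteq[i]}8^{|U|}\big(\partial_Uq(z^{(i)})\big)^2 ,$$
so that $F_0=q(z^g)^2$ and $F_M=F(\xi)$.

Given $\xi_1,\dots,\xi_{i-1}$, consider the vectors indexed by $U\subseteq[i-1]$ with entries
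$$y_U=8^{|U|/2}\partial_Uq(z^{(i-1)}),\qquad c_U=8^{|U|/2}\partial_i\partial_Uq(z^{(i-1)}).$$
Let $w=\xi_i-z_i^g$. By multilinearity, $F_{i-1}=\|y\|^2>0$ and $F_i=\|y+wc\|^2+8\|c\|^2$. Applying (9) for $i=M,\dots,1$ gives
$$\mathsf E_g\,[1/F(\xi)]\le1/q(z^g)^2\le\mathcal E^{-2}. \tag{11}$$

Take $\varphi=\mathbf 1\{F(\xi)\ge\delta\mathcal E^2\}$, and apply Markov's inequality to (10) and (11). ∎

### A.6 Proof of Lemma 6

The left side of (4) is affine in $(\varphi_i)_i$, which ranges over a compact convex set, and there are finitely many traces. By the minimax theorem, it suffices to fix a distribution $\omega$ on the traces of size at most $2k$ and to achieve (4) on average over $g\sim\omega$.

**Step 1: heavy points.** Let $B=\{i:\Pr_{g\sim\omega}[i\in g]>2\theta/\delta\}$. These probabilities sum to at most $2\theta N$, so $|B|\le\delta N$. Set $\varphi_i=1$ for $i\in B$, and let $V=[N]\setminus B$.

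**Step 2: a family for each point.** Apply Lemma 4 to $V$ with $\eta=\delta^2$ and $u=\delta\theta/8$. Write $\bar c_i=\mathbb Ec_S(i)$, so that $\sum_i\bar c_i\le2\delta^2N$. For $i\in V$, let $\mathcal G_i$ consist of the traces $g$ on $V$ with
$$i\in g\qquad\text{and}\qquad\mathbb E[c_S(i)\mid S\cap g=\emptyset]\ge\tfrac12 .$$
Take the conditional expectation of the second claim of Lemma 4. It shows that every trace $g$ on $V$ satisfies
$$\#\{i\in g:\ g\notin\mathcal G_i\}\le8uN=\delta k. \tag{12}$$

**Step 3: energies.** Suppose that $\mathcal G_i$ is nonempty, and let $\nu$ be a distribution on it. Note that $\Pr[S\cap g=\emptyset]=(1+t)^{-|g|}$. The random variable
$$Y=\sum_g\nu(g)\,(1+t)^{|g|}\,\mathbf 1\{S\cap g=\emptyset\}$$
therefore satisfies
$$\mathbb E[c_S(i)Y]\ge\tfrac12,\qquad\mathbb EY^2=\mathbb E_{g,g'\sim\nu}(1+t)^{|g\cap g'|}.$$
By Cauchy–Schwarz and $c_S(i)^2\le c_S(i)$, we get $\bar c_i\,\mathbb EY^2\ge1/4$.

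Deleting $i$ from all sets divides the energy by $1+t\le10/9$. So the family $\mathcal G_i'=\{g\setminus\{i\}:g\in\mathcal G_i\}$ has $1/\mathcal E(\mathcal G_i')\le5\bar c_i$.

Let $\varphi_i$ be the test of Lemma 5 for $\mathcal G_i'$ on the ground set $V\setminus\{i\}$. If $\mathcal G_i$ is empty, let $\varphi_i=0$. Then
$$\frac1N\sum_{i\in V}\mathsf E_\emptyset\varphi_i\le\frac5{\delta N}\sum_i\bar c_i\le10\delta. \tag{13}$$

**Step 4: missed positives.** Let $g$ be a trace on $[N]$ with $|g|\le2k$. Apply (12) to $g\cap V$, and Lemma 5 to its remaining points. This gives
$$\sum_{i\in g}\mathsf E_g(1-\varphi_i)\le\delta k+2\delta k.$$
The first term of (4) is thus at most $3\delta$.

**Step 5: false alarms.** The bound (13) concerns unbiased signs, and we must transfer it to $g\sim\omega$. The $\chi^2$-divergence of the mixture law of $(\xi_i)_{i\in V}$ from the uniform law is
$$\mathbb E_{g,g'\sim\omega}(1+b^2)^{|g\cap g'\cap V|}-1\le4^k\Pr[g\cap g'\cap V\ne\emptyset]\le4^k\cdot2k\cdot\frac{2\theta}\delta\le\delta^2 .$$
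Here we used the definition of $V$, the inequality $4k\le4^k$ for $k\ge1$, and (3).

The mean of any $[0,1]$-valued function of these signs therefore changes by at most $\delta$. Adding the contribution of $B$, the second term of (4) has $\omega$-average at most $10\delta+\delta+\delta$. The total is at most $15\delta$. ∎

### A.7 Proof of Theorem 7

Let $\delta=\varepsilon/36$. Let $N$ be the least integer that satisfies both $k=\theta N\ge1/\delta$ and the first condition in (3). Then $N\le C(\tau(\varepsilon\theta/288)+1/\theta)$.

If $16^k\theta>\delta^3$, then $\ln(1/\theta)\le k\ln16+3\ln(1/\delta)\le6k$. In this case Theorem 2(a) gives $n^\star(\theta)\le CN$.

Otherwise (3) holds, and we run the learner of Section 3.3 with $n=N-1$. We fix one solution of Lemma 6 for each possible family of traces. The position $I$, the signs, and a uniform threshold for $\varphi_I$ are drawn once, so the output is a random set $\hat h$.

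For the analysis, draw the test point from $\theta P_++(1-\theta)P_-$ and give it a sign, which the learner does not use. The $N$ points with their signs are then i.i.d. and independent of $I$. Let $g$ be the trace of $h^\star$. Given the points, the signs have the law defining $\mathsf E_g$. Averaging over $I$ gives
$$\theta\,\mathbb E[1-P_+(\hat h)]=\frac1N\,\mathbb E\sum_{i\in g}(1-\varphi_i),\qquad(1-\theta)\,\mathbb EP_-(\hat h)\le\frac1N\,\mathbb E\sum_i\varphi_i .$$

The size $|g|$ is binomial with mean $k$ and variance at most $k$. When $|g|>2k$, we have $|g|/k+1\le3(|g|-k)^2/k^2$. Together with (4), this yields
$$\mathbb E[1-P_+(\hat h)]+(1-\theta)\,\mathbb EP_-(\hat h)\le15\delta+\mathbb E\Big[\Big(\frac{|g|}k+1\Big)\mathbf 1\{|g|>2k\}\Big]\le15\delta+\frac3k\le18\delta .$$
Since $\theta\le1/2$, it follows that $\mathbb ER(\hat h)\le36\delta=\varepsilon$. ∎

### A.8 Proof of Theorem 8

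The $\varepsilon$-net theorem gives $\kappa(u)\le C\ln(e/u)$. We also have $\kappa\ge\tau(1)\ge1$ and $k^\star\ge\theta_0$.

Fix $\beta\le1/8$ and $\theta\le\theta_0$. For $\theta'\in[\theta,\theta_0]$, Theorem 3 gives
$$\beta\theta'\,\tau(\beta\theta')\le4\beta\cdot\frac{\theta'}4\,\tau\Big(\frac{\theta'}4\Big)+C_\beta\,\theta'n^\star(\theta')\le\frac12\kappa(\beta\theta)+C_\beta k^\star(\theta).$$
For $u\ge\beta\theta_0$ we have $u\tau(u)\le C_\beta$. Take the supremum over $u\ge\beta\theta$ and rearrange to get
$$\kappa(\theta)\le\kappa(\beta\theta)\le C_\beta\,k^\star(\theta). \tag{14}$$
This proves the lower bound.

Let $\beta_0=\varepsilon/288$. Theorem 7 gives $k^\star(\theta)\le C\kappa(\beta_0\theta)$. Combining this with (14) for $\beta=\beta_0^2$ yields $\kappa(\beta_0^2\theta)\le C\kappa(\beta_0\theta)$ for all $\theta\le\theta_0$. In other words, $\kappa(\beta_0u)\le C\kappa(u)$ for all $u\le\beta_0\theta_0$. For larger $u$ the same inequality holds, because $\kappa(\beta_0u)\le C$ and $\kappa(u)\ge1$. Hence
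$$k^\star(\theta)\le C\kappa(\beta_0\theta)\le C\kappa(\theta).$$

For the last claim, the upper bound is $\theta n^\star(\theta)\le C\kappa(\theta)\le Cc_2\ell(\theta)$. For the lower bound, apply Theorem 3 with $\beta=c_1/(8c_2)$:
$$C_\beta\,n^\star(\theta)\ge\Big(\frac{c_1}\beta-4c_2\Big)\frac{\ell(\theta/4)}\theta\ge\frac{4c_2\,\ell(\theta)}\theta .$$
∎

### A.9 Proof of Corollary 9

The upper bounds quoted in Section 4.1 concern uniform measures. They extend to any $\mu$ with finite support, say of size $M$, as follows. Represent each trace by a halfspace or box that has no support point on its boundary. Replace each support point $x$ by $\lceil M\mu(x)\rceil$ distinct points, so close to $x$ that they lie in the same representatives. There are at most $2M$ new points, so a $(u/2)$-net for them maps back to a $u$-net for $\mu$.

By embedding, upper bounds pass to lower dimensions and lower bounds pass to higher ones. Intervals have nets of size $O(1/u)$, given by quantiles. A class that isolates points has $\tau(u)\ge\lfloor1/u\rfloor$.

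Together with the $\varepsilon$-net theorem, these facts show that the three rows of Table 1 satisfy the last hypothesis of Theorem 8 with
$$\ell(u)=1,\qquad\ell(u)=\ln\ln(e^e/u),\qquad\ell(u)=\ln(e/u),$$
respectively. This gives the column for the best learner.

Boxes isolate any distinct points, and halfspaces isolate points on a circle. Theorem 2 therefore gives the column for SSC.

Finally, suppose that labels are available and $n\theta$ is a large constant. With high probability the sample contains at least $n\theta/2$ points of each class. The realizable VC bound, applied to $P_+$ and $P_-$ separately, then shows that any consistent hypothesis has expected risk at most $\varepsilon$. ∎
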